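# When Automatic Detrending Reveals the Future: A Sharp Threshold for Machine Learning with Nonstationary Data

Claude

*Autonomous unpublished manuscript*

**Abstract**

Regressing each predictor on its own lags is an automatic way to prepare nonstationary data for machine learning. I determine when fitting these regressions on the full sample can create forecasting success that does not exist. With $n$ series, $T$ dates and $P$ evaluation dates, no algorithm improves on the true conditional mean by more than order $n\log T/P$. This bound covers very general nonstationarity and is attained. In a Gaussian panel of stationary and unit-root series with a common shock, the threshold is exactly $n\asymp P$. The best pseudo out-of-sample $R^2$ for a white-noise target tends to zero if and only if $n/P\to0$, and to one if and only if $n/P\to\infty$. Standard methods are affected. After one-step detrending with $n/T\to\infty$, principal components forecast white noise perfectly, and ridge regression is inconsistent.

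**Keywords:** Nonstationarity, Hamilton Filter, Look-Ahead Bias, High-Dimensional Data, Principal Components, Ridge Regression.

## 1 Introduction

Large economic data sets mix stationary and trending variables, and classifying each one is laborious and unreliable. Xi (2023) proposes to replace every predictor by its residual from the regression of Hamilton (2018), and then to apply machine learning to the residuals. She establishes selection consistency for LASSO and adaptive LASSO. Hamilton, Ma and Xi (2026) show that principal components of the residuals estimate the true factors consistently.

The broader hope is that the residuals can stand in for the true stationary components in any method. The case for this is that the squared detrending errors of a series have a sum that stays bounded as the sample grows. The filter is also one-sided, so later observations affect a residual only through a few precisely estimated coefficients.

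I show that these properties are not enough, and I find the dimension at which they fail. Each fitted regression carries a small amount of information about the future. When the series share a shock, this information adds up across the panel. Once the number of series is comparable to the length of the evaluation period, a linear rule predicts a variable that is independent of the entire past. Far below that size, no algorithm can do so, however complex or unstable it is.

The effect does not require a rule designed to exploit it. In a wide panel, detrending creates additional principal components that contain *future* values of the true factor. A factor-augmented regression finds them, and its measured forecast error converges to zero.

Section 2 describes the forecasting exercise and illustrates the mechanism. Section 3 gives the theorems, and Section 4 discusses their use in practice. Proofs are in the Appendix.

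## 2 Detrending and the Forecasting Exercise

Fix $h,p\ge1$ and put $q=h+p-1$. A target $y_t$ and predictors $z_t=(z_{1t},\dots,z_{nt})'$ are observed for $1-q\le t\le T$. For each $i$, estimate by OLS over $t=1,\dots,T$

$$z_{it}=\hat\alpha_{i0}+\hat\alpha_{i1}z_{i,t-h}+\dots+\hat\alpha_{ip}z_{i,t-h-p+1}+\hat x_{it}.\tag{1}$$

Take the minimum-norm solution if there are several, and collect all coefficients in $\hat\alpha$. The residual $\hat x_{it}$ estimates the cyclical component $x_{it}$, the error of the corresponding population projection. The property emphasized by Xi (2023) is

$$\sum_{t=1}^T(\hat x_{it}-x_{it})^2=O_p(1).\tag{2}$$

Forecasts are evaluated at the last $P=T-T_0$ dates, where $T_0\ge T/2$. Sums over $s\le T_0$ start at 1, and sums over $t>T_0$ end at $T$. Let $\mathcal F_t$ be the information available at date $t$, including the raw data through $t$.

A *forecasting rule* is a sequence $\hat y_t$ in which each $\hat y_t$ is a measurable function of $\mathcal F_{t-1}$ and $\hat\alpha$. This includes every algorithm applied to $\{y_s,z_s,\hat x_s:s<t\}$, with any tuning and any estimation window. With $m_t=E[y_t|\mathcal F_{t-1}]$, define

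$$\mathrm{MSE}=\frac1P\sum_{t>T_0}(y_t-\hat y_t)^2,\qquad \mathrm{Gain}=\frac1P\sum_{t>T_0}(y_t-m_t)^2-\mathrm{MSE}.$$

A rule that can be run in real time has $E[\mathrm{Gain}]\le0$. Any positive expected gain is therefore spurious.

An informal example shows where a gain comes from. Take $h=1$, $p=2$ and random walks with increments $\varepsilon_{it}=\lambda f_t+\sigma e_{it}$. All $f_t,e_{it}$ are independent standard normal, and $\lambda^2+\sigma^2=1$. The lagged increment lies in the span of the regressors, so

$$A_i:=\sum_{s\le T_0}\hat x_{is}\varepsilon_{i,s-1}=-\sum_{s>T_0}\hat x_{is}\varepsilon_{i,s-1}.$$

The first sum uses training dates only. The second contains a term close to $\varepsilon_{i,t+1}\varepsilon_{it}$ for each evaluation date. When $P$ is small relative to $T$, this suggests

$$\frac1n\sum_iA_ie_{it}\approx-\lambda\sigma(f_{t+1}+f_{t-1})+\text{noise with variance }P/n.$$

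The next common shock thus appears in the current cross section, with signal-to-noise ratio $\lambda^2\sigma^2n/P$.

## 3 Theoretical Results

That estimation constrains residual autocorrelations is classical (Box and Pierce, 1970). Look-ahead through a full-sample regression is also a familiar concern, raised for a cointegrating residual by Brennan and Xia (2005). The closest general study is Moscovich and Rosset (2022). For independent data, they show that unsupervised preprocessing can bias cross-validation, and they compute the bias for several particular procedures. The first two theorems below instead optimize over all algorithms, for dependent and nonstationary data, and give matching thresholds.

Onatski and Wang (2021) show that nonstationarity generates spurious factors. The factors in Theorem 3 are generated by the detrending itself. They do not conflict with Hamilton, Ma and Xi (2026), who show that surplus components have a vanishing variance share, because a forecasting regression rescales them.

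### 3.1 General Nonstationary Data

#### 3.1.1 Assumptions

**Assumption (DGP).** *There are constants $a,\sigma>0$ such that:*

*(i) $E[e^{s(y_t-m_t)}|\mathcal F_{t-1}]\le e^{s^2\sigma^2/2}$ for all real $s$ and $t>T_0$.*

*(ii) $Ez_{it}^2\le T^a$ for all $i,t$.*

*(iii) For $t>T_0$, the vector $z_t$ has a conditional density given $\mathcal F_{t-1}$ that is bounded by $T^{an}$.*

These conditions permit any fixed order of integration, fractional and seasonal roots, cointegration, polynomial trends, breaks and nonlinear dynamics. Regression (1) may be misspecified. The conditions exclude exponential growth and exact identities among the predictors.

#### 3.1.2 Main Results for General Data

**Theorem 1 (Universal Bound).**

*(i) Under DGP, for all $n\ge1$ and $T\ge2$, every forecasting rule satisfies*
$$E[\max(\mathrm{Gain},0)]\le C\sigma^2\,\frac{n\log T}{P},$$
*where $C$ depends only on $a,h,p$.*

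*(ii) For any $n$ and $P$, there are a process satisfying DGP with $a=3$, $\sigma=1$ and a rule such that, as $T\to\infty$,*
$$E[\mathrm{Gain}]\ge(1-o(1))\min\Big\{1,\frac{n\log_2T}{4P}\Big\}.$$

Part (i) applies to random forests and neural networks as well as to linear methods. Bounding an advantage by the information behind it is an established idea (Barron and Cover, 1988; Russo and Zou, 2016). The difficulty here is that $\hat\alpha$ is an exact real-valued function of the data, so its mutual information with them is infinite. The proof uses the last few observations to smooth it.

### 3.2 A Panel with a Common Shock

The process behind Theorem 1(ii) is artificial. I next show that the problem arises in a conventional model, where the threshold has no logarithm.

#### 3.2.1 Assumptions

**Assumption (FACTOR).** *There is a constant $c>0$ such that:*

*(i) The variables $f_t,e_{it}$, $t\in\mathbb Z$, are independent $N(0,1)$ and generate the filtration. The target is $y_t=f_t$.*

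*(ii) $\varepsilon_{it}=\lambda_if_t+\sigma_ie_{it}$, with $\lambda_i^2+\sigma_i^2=1$, $\sigma_i\ge c$ and $n^{-1}\sum_i\lambda_i^2\ge c$.*

*(iii) $\Delta^{d_i}z_{it}=\mu_i+u_{it}$, where $d_i\in\{0,1\}$ and $u_{it}$ is the stationary solution of $\phi_i(L)u_{it}=\varepsilon_{it}$. Here $\phi_i(0)=1$, all roots of $\phi_i$ have modulus at least $1+c$, and $d_i+\deg\phi_i\le p-1$. The $\mu_i$ and the initial levels of the integrated series are arbitrary constants.*

One may think of $z_{it}$ as log stock prices and $y_t$ as an unpredictable market return. The forecaster knows none of the parameters. The best real-time forecast is zero, with expected MSE equal to one, so $1-\mathrm{MSE}$ plays the role of $R^2$.

The cyclical component is $x_{it}=\psi_i(L)\varepsilon_{it}$, where $\psi_i$ consists of the first $h$ terms of the power series of $1/[(1-L)^{d_i}\phi_i(L)]$. Lemma 3 shows that (2) holds uniformly in $i$, with all moments bounded.

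#### 3.2.2 Forecasting Rules

Given a scalar or vector index $D_t$, let $k_P=\lceil\log^2P\rceil$ and
$$\xi_t=(D_{t-h}',D_{t-h-1}',y_{t-1},\dots,y_{t-k_P})'.$$
Forecast by the recursive least squares rule of Vovk (2001) and Azoury and Warmuth (2001):

$$\hat y_t=\xi_t'\Big(P^{-2}I+\sum_{s\le t}\xi_s\xi_s'\Big)^{-1}\sum_{s<t}\xi_sy_s.\tag{3}$$

These sums start at $T_0+2h+1$, and earlier forecasts are zero.

The first index is $D_t=(\sqrt P/n)\sum_i\omega_i\hat x_{it}$, with one of two sets of weights:

$$\omega_i^A=\frac1{\sqrt P}\sum_{s\le T_0}y_{s-h}\hat x_{is},\qquad 
\omega_i^B=\frac{\hat\lambda_i}{\sqrt P}\sum_{s\le T_0}\hat\varepsilon_{is}\hat x_{is}.\tag{4}$$

Here $\hat\lambda_i=T_0^{-1}\sum_{s\le T_0}y_s\hat x_{is}$. The variable $\hat\varepsilon_{is}$ is the residual from regressing $z_{i,s-h}$ on the other regressors of (1) over $s\le T_0$.

Weights A give a partial least squares index with a lag of the target as proxy, in the spirit of Kelly and Pruitt (2015). They use no raw predictors. Weights B use raw training data. When $h=1$ this is unnecessary, since one may replace $\hat\varepsilon_{is}$ by $\hat x_{i,s-1}$ and sum from $s=2$.

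#### 3.2.3 Main Results for the Factor Panel

Let $R^*$ be the infimum of $E[\mathrm{MSE}]$ over all forecasting rules.

**Theorem 2 (Sharp Threshold).** *Suppose FACTOR holds, $P\to\infty$ and $n/P\to\gamma\in[0,\infty]$. There is a constant $C=C(c,h,p)$ such that:*

*(i) If $\gamma=0$, then $R^*\to1$. If $\gamma<\infty$, then $\liminf R^*\ge\frac12e^{-C\gamma}$.*

*(ii) If $\gamma>0$, rule (3) with weights B satisfies*
$$\limsup E[\mathrm{MSE}]\le\frac1{1+\gamma/C}.$$
*The same holds with weights A if $P\ge cT$.*

*Consequently, $R^*\to1$ if and only if $\gamma=0$, and $R^*\to0$ if and only if $\gamma=\infty$.*

The theorem holds for every detrending horizon, including the usual monthly choice $h=24$, $p=12$. A long training sample offers no protection, because the threshold involves $P$ and not $T$.

I now turn to two standard methods. Let $\hat X_{tr}$ be the $T_0\times n$ matrix of training residuals.

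- The *principal component forecast*, a version of that of Stock and Watson (2002), is (3) with $D_t=V'\hat x_t/\sqrt n$. The columns of $V$ are the first $r_T$ right singular vectors of $\hat X_{tr}$.
- The *ridge forecast* is $\hat y_{t+1}=\hat x_t'\hat\beta$ for $t>T_0$, with $\hat y_{T_0+1}=0$. Here $\hat\beta$ minimizes $\sum_{s\le T_0}(y_{s+1}-\hat x_s'\beta)^2+n\rho\|\beta\|^2$.

**Theorem 3 (Standard Methods).** *Suppose FACTOR holds, $h=1$, $P\ge cT$, $T\to\infty$ and $n/T\to\infty$.*

*(i) If $r_T\to\infty$ and $r_T\log^2T=o(T)$, the principal component forecast has $\mathrm{MSE}\xrightarrow{p}0$.*

*(ii) For every fixed $\rho>0$, the ridge forecast satisfies*
$$\lim_{\eta\downarrow0}\liminf_{T\to\infty}\Pr(\mathrm{MSE}>1+\eta)=1.$$
*With $x_t$ in place of $\hat x_t$, it has $\mathrm{MSE}\xrightarrow{p}1$.*

Detrending errors that satisfy (2) can thus make one method appear perfect and another appear worse than it is.

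## 4 Implications for Forecast Evaluation

The relevant comparison is between the number of separately detrended series and the number of evaluation dates. Macroeconomic applications are not far below the threshold. Xi (2023) uses 122 series with 312 and 84 evaluation months, so $n/P$ is about 0.4 and 1.5.

The theorems do not imply that her findings are spurious. For the second period she repeats the exercise with coefficients estimated before the evaluation dates and reaches similar conclusions. Theorem 2 shows that such a check cannot be replaced by an appeal to (2). Freezing the coefficients at $T_0$, or updating them recursively, makes every forecast $\mathcal F_{t-1}$-measurable and removes the spurious gain for all $n$.

Two limits should be noted. Theorem 3 concerns one-step detrending in panels with many more series than dates, and I make no corresponding claim about principal components when $h>1$. Theorem 2 locates the threshold but does not give the exact limit of $R^*$ for $0<\gamma<\infty$.

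## 5 Conclusion

Accurate detrending of each series does not make a detrended panel safe for machine learning. Full-sample detrending produces no spurious gain for any algorithm when $n\log T=o(P)$, and this condition cannot be improved in general. In a Gaussian factor panel the exact condition is $n=o(P)$. Far above that threshold, simple rules forecast pure noise with vanishing error.

## Appendix

## A Proofs

Constants $C$ and $\theta\in(0,1)$ may change from line to line and do not depend on $n,T,P$ or $i$. The norm $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\iota$ is the first coordinate vector. I use the following standard facts.

**(F1)** A nonzero polynomial $Q$ of degree at most $k$ in Gaussian variables satisfies $\Pr(|Q|\le xE|Q|)\le Ckx^{1/k}$ (Carbery and Wright, 2001). Its higher moment norms are bounded by multiples of its $L^2$ norm that do not depend on the dimension.

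**(F2)** A square system of $j$ quadratic equations and any number of linear ones has at most $2^j$ solutions with nonsingular Jacobian (Bézout).

**(F3)** An $N\times n$ standard Gaussian matrix $G$ has norm of order $\sqrt n+\sqrt N$ in every moment. For a diagonal matrix $0\preceq\Sigma\preceq I$ and $n\ge N$, $\|G\Sigma G'-(\operatorname{tr}\Sigma)I\|=O_p(\sqrt{nN})$. Both follow from the net argument in Vershynin (2018, Chapter 4).

**(F4)** For any data and any vector $b$, rule (3) satisfies (Vovk, 2001)
$$\sum(y_t-\hat y_t)^2\le\sum(y_t-b'\xi_t)^2+P^{-2}\|b\|^2+\max_ty_t^2\,\dim(\xi_t)\log\Big(1+P^2\sum\|\xi_t\|^2\Big).$$
The bound is pathwise, so $b$ may depend on the whole sample.

### A.1 Proof of Theorem 1

By the normal equations, $\hat\alpha_i$ is determined by the data through $T_0$ together with

$$z_{i,T-q+1},\dots,z_{iT},\qquad\sum_{t>T_0}z_{it},\qquad\sum_{t>T_0}z_{it}z_{i,t-k}\quad(0\le k\le q).\tag{5}$$

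If $\mathcal F_{T_0}$ and a vector $G$ determine (5) for all $i$, any rule can therefore be written as $\hat y_t(G)$, with $\hat y_t(g)$ being $\mathcal F_{t-1}$-measurable for each fixed $g$.

**Lemma 1.** *Let $G$ have conditional density $\pi$ given a $\sigma$-field $\mathcal H$, and let $\nu$ be a positive nonrandom density. Let $\Lambda(g)$ be an $\mathcal H$-measurable random function with $Ee^{\Lambda(g)}\le1$ for every $g$. Then*
$$E\Lambda(G)^+\le1+E\log^+\pi(G)+E\log^+(1/\nu(G)).$$

*Proof.* The variable $Y=e^{\Lambda(G)}\nu(G)/\pi(G)$ has mean at most $\int\nu(g)Ee^{\Lambda(g)}dg\le1$. Take logarithms and use

$$E\log^+Y\le\log(1+EY).\qquad\square\tag{6}$$

*Proof of Theorem 1(i).* Let $b=3q+2$. The last $b$ dates contribute at most $b\sigma^2$ to $P\,E[\mathrm{Gain}^+]$, so assume $P>b$. Set $\mathcal H=\mathcal F_{T-b}$, and let $\zeta_i\in\mathbb R^b$ hold the last $b$ observations of series $i$. Let $G_i\in\mathbb R^b$ consist of (5) and the first $q$ entries of $\zeta_i$.

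Given $\mathcal H$, the map $\zeta_i\mapsto G_i$ has $q+1$ quadratic components, and the others are linear. Up to sign, its Jacobian is the determinant $J(\zeta_i)$ of the matrix with rows
$$\big(1,\ \zeta_{i,s-k}+\zeta_{i,s+k}:0\le k\le q\big),\qquad s=q+1,\dots,2q+2.$$
This is a fixed homogeneous polynomial of degree $q+1$.

To see that $J$ is nonzero, take $\zeta_{is}=s^{2q+1}$. Then
$$\zeta_{i,s-k}+\zeta_{i,s+k}=2\sum_{j=0}^q\binom{2q+1}{2j}k^{2j}s^{2q+1-2j}.$$
The Vandermonde matrix $(k^{2j})$ is invertible, so the columns span $1,s,s^3,\dots,s^{2q+1}$. By Descartes' rule of signs, these $q+2$ monomials are independent on $q+2$ positive points.

The conditional density of $(\zeta_1,\dots,\zeta_n)$ is at most $T^{abn}$. Since $J\neq0$ almost everywhere, $G=(G_1,\dots,G_n)$ has a conditional density $\pi$. The change of variables formula and (F2) give
$$E\Big[\pi(G)\prod_i|J(\zeta_i)|\Big]\le T^{abn}2^{(q+1)n}.$$

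With $\eta=1/(2q+2)$, (F1) and homogeneity show that $|J(\zeta)|^{-\eta}(1+\|\zeta\|)^{-b-1}$ is integrable on $\mathbb R^b$. Hence
$$E\prod_i|J(\zeta_i)|^{-\eta}(1+\|\zeta_i\|)^{-b-1}\le T^{abn}C^n.$$
Apply (6) to both displays, and use $E\log(1+\|\zeta_i\|)\le C\log T$. This gives $E\log^+\pi(G)\le Cn\log T$. For a product of Cauchy densities $\nu$, DGP(ii) gives $E\log^+(1/\nu(G))\le Cn\log T$.

Finally, set
$$\Lambda(g)=\frac1{2\sigma^2}\sum_{T_0<t\le T-b}\big[2(y_t-m_t)(\hat y_t(g)-m_t)-(\hat y_t(g)-m_t)^2\big].$$
Iterating DGP(i) gives $Ee^{\Lambda(g)}\le1$. The contribution of these dates to $P\cdot\mathrm{Gain}$ is $2\sigma^2\Lambda(G)$, so Lemma 1 completes the proof. □

*Proof of Theorem 1(ii).* Let the $y_t$ be independent random signs, and put $k=\lfloor\frac14\log_2T\rfloor$. Divide $\min(P,nk)$ evaluation dates among the series, at most $k$ to each. Let $K_i<T^{1/4}$ be the integer whose binary digits encode the signs assigned to series $i$. Let all $z_{it}$ be independent uniform on $[-1,1]$, except that $TK_i$ is added to $z_{iT}$. With the natural filtration, DGP holds for large $T$ and $m_t=0$.

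The observation $z_{iT}$ is never a regressor. The inverse sample second-moment matrix of the regressors is therefore $\operatorname{diag}(1,3,\dots,3)+O_p(T^{-1/2})$. Their sample cross moment with $z_{it}$ is $K_i$ times the last regressor vector, plus $O_p(T^{-1/2})$. Thus $\hat\alpha_{i0}=K_i+O_p(T^{-1/4})$.

Rounding recovers $K_i$ with an error probability that tends to zero uniformly in $i$. Forecast the decoded signs at the assigned dates and zero elsewhere. Each assigned date has expected gain $1-o(1)$. □

### A.2 Proof of Theorem 2

The next lemma is a density bound that does not depend on the dimension, which is what removes the logarithm. Its proof adapts the rotation argument of Kane (2011) to several polynomials.

**Lemma 2.** *Let $\zeta$ be a standard Gaussian vector and $G$ a polynomial map of degree at most two into $\mathbb R^k$. Suppose $J=\det(\nabla G\,\nabla G')^{1/2}$ is not identically zero. Then $G(\zeta)$ has a density $\pi$, and $E[\pi(G(\zeta))J(\zeta)]\le C_k$.*

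*Proof.* Take independent copies $\zeta^0,\dots,\zeta^k$. For $v$ on the unit sphere $S^k$, put $\zeta(v)=\sum_jv_j\zeta^j$ and $\Phi(v)=G(\zeta(v))$. For any Borel function $\varphi\ge0$, the area formula and (F2) give
$$\int_{S^k}\varphi(\Phi(v))\,|\det d\Phi(v)|\,dv\le2^{k+1}\int\varphi.$$

For fixed $v$, the vector $\zeta(v)$ and its derivatives along $k$ orthonormal tangent directions are independent standard Gaussian vectors. So $E[|\det d\Phi(v)|\mid\zeta(v)]=c_kJ(\zeta(v))$ with $c_k>0$. Taking expectations yields $E[\varphi(G(\zeta))J(\zeta)]\le C_k\int\varphi$. Since $J>0$ almost surely, a density exists. Take $\varphi=\pi$. □

*Proof of Theorem 2(i).* Fix $\eta\in(0,1)$ and let $T_1=T-\lceil\eta P\rceil$. Let $\mathcal H$ be generated by $\mathcal F_{T_1}$ and the entire sequence $f$. Put $r_t=(t-T_0)/P$ and $V_{it}=\sum_{T_0<s\le t}u_{is}$. Let $G_i$ consist of the last $q$ values of $u_i$ and the following sums over $t>T_0$:
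$$P^{-1/2}\sum r_t^ju_{it}\ \ (j=0,1,2),\qquad P^{-2}\sum V_{it}^2,$$
$$P^{-1/2}\sum(u_{it}u_{i,t-k}-Eu_{it}u_{i,t-k})\ \ (0\le k\le q).$$

Together with $\mathcal F_{T_0}$, these determine (5). This is immediate if $d_i=0$. If $d_i=1$, use $z_{it}=z_{iT_0}+\mu_i(t-T_0)+V_{it}$ and
$$2z_{it}z_{i,t-k}=z_{it}^2+z_{i,t-k}^2-(z_{it}-z_{i,t-k})^2.$$
Also $E\|G_i\|^2\le C$, so the standard Gaussian density $\nu$ satisfies $E\log^+(1/\nu(G))\le Cn$.

Given $\mathcal H$, the $G_i$ are independent, and $G_i$ is a quadratic map of $(e_{is})_{T_1<s\le T}$. Let $J_i$ be its Jacobian as in Lemma 2. The affine map from these shocks to $(u_{is})_{T_1<s\le T}$ has singular values bounded below. By the Cauchy–Binet formula, $J_i^2\ge C^{-1}\det\Gamma_i$. Here $\Gamma_i$ is $P^{-1}$ times the Gram matrix, over $T_1<s\le T-q$, of the sequences
$$1,\quad r_s,\quad r_s^2,\quad 2P^{-3/2}\sum_{t\ge s}V_{it},\quad u_{i,s-k}+u_{i,s+k}\ \ (0\le k\le q).$$

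Along any convergent sequence of polynomials $\phi_i$, the functional central limit theorem and the law of large numbers give a weak limit for $\Gamma_i$. The limit is block diagonal, because the cross terms vanish by summation by parts.

- The first block is the Gram matrix in $L^2[1-\eta,1]$ of $1,r,r^2$ and a nonzero multiple of an integrated Brownian motion. It is nonsingular almost surely.
- The second block is $\eta$ times the covariance matrix of $(u_{s-k}+u_{s+k})_{0\le k\le q}$. It is nonsingular because the spectral density of $u$ is positive.

The admissible $\phi_i$ form a compact set. By Fatou's lemma, $E\det\Gamma_i$ is therefore bounded away from zero for large $P$, uniformly in $i$. The determinant is a Gaussian polynomial of bounded degree, so (F1) gives $E\log^+(1/J_i)\le C_\eta$. Applying Lemma 2 and (6) to each series yields $E\log^+\pi(G)\le C_\eta n$.

Let $N=T_1-T_0$. For $v>0$, define
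$$\Lambda(g)=\frac12\sum_{T_0<t\le T_1}\Big[y_t^2-\frac{(y_t-\hat y_t(g))^2}{v}-\log v\Big].$$
This is a log likelihood ratio, so $Ee^{\Lambda(g)}=1$. If $v$ exceeds the expected mean squared error over these $N$ dates, then $E\Lambda(G)\ge-\frac N2\log v$. Lemma 1 now implies
$$R^*\ge\frac NP\exp(-C_\eta n/N).$$

Taking $\eta=1/2$ gives the bound for finite $\gamma$. For $\gamma=0$, let $P\to\infty$ and then $\eta\downarrow0$, and note that the zero forecast gives $R^*\le1$. □

For part (ii), write $Y=O_*(b_T)$ if each moment of $\|Y\|/b_T$ is bounded for large $T$, uniformly in $i$ and $t$. Such bounds multiply, by Hölder's inequality.

Call a sequence *short-memory* if it is a two-sided linear filter of $(f,e_i)$ with coefficients bounded by $C\theta^{|k|}$, possibly set to zero outside an interval. By the Gaussian fourth-moment formula and (F1), the inner product of two such sequences over $N$ dates differs from its mean by $O_*(\sqrt N)$.

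Drop $i$ for the moment. Since $\deg\phi\le p-d-1$, the regressors of (1) span the same space as two groups of variables:

- the *slow* regressors, namely $1$ and, if $d=1$, also $z_{t-h}$;
- the $p-d$ *stationary* regressors $w_t=(\varepsilon_{t-h},u_{t-h-1},\dots,u_{t-h-p+d+1})'$.

Stack the $w_t'$ in $W$ and let $Q=Ew_tw_t'$. The eigenvalues of $Q$ are bounded above and away from zero, $Q\iota=\iota$, and $Ew_tx_t=0$.

**Lemma 3.** *Let $\delta=Q^{-1}W'x/T$, and let $\ell$ be the projection of $x$ on the slow regressors. Then $\hat x=x-W\delta-\ell-r$, where*
$$\delta,\ \Delta\ell,\ r=O_*(T^{-1/2}),\qquad \ell,\ s'\ell=O_*(1)$$
*for every short-memory sequence $s$.*

*Proof.* Let $Z_t=\sum_{j=1}^tu_{j-h}$. The slow regressors lie in the span of $1,t,Z_t$. Let $Z^\perp$ be the residual of $Z$ on $1,t$.

The spectral density of $u$ is bounded below, so the $j$th eigenvalue of $\operatorname{Var}(Z)$ is at least $T^2/(Cj^2)$. By interlacing, $\|Z^\perp\|^2/T^2$ dominates a positive multiple of a $\chi^2_k$ variable for each fixed $k$. Hence $1/\|Z^\perp\|=O_*(1/T)$.

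Next, $\operatorname{Cov}(Z_t,s_j)=O(1)$ and $\operatorname{Cov}(Z_t,Z_j)=O(T)$. The fourth-moment formula and (F1) give $Z's=O_*(T)$ and $Z=O_*(T)$. Use the orthogonal basis formed by $1$, the demeaned trend and $Z^\perp$. The projection of $s$ on this space has norm $O_*(1)$. The first differences of all its unit vectors have norm $O_*(T^{-1/2})$. Both bounds pass to the span of the slow regressors, which proves the claims about $\ell$.

Since $z-x$ lies in the span of the regressors, $\hat x$ is the residual of $x$. Let $\Pi$ project on the slow regressors. Partitioned regression gives $\hat x=x-\ell-(I-\Pi)W\hat\delta$, with $\hat\delta=[W'(I-\Pi)W]^{-1}W'(I-\Pi)x$. Moreover,
$$W'(I-\Pi)W/T=Q+O_*(T^{-1/2}),\qquad W'(I-\Pi)x/T=W'x/T+O_*(1/T).$$

Outside an event whose probability is smaller than every power of $1/T$, the first matrix has a bounded inverse. There $\hat\delta=\delta+O_*(1/T)$, which gives the bound on $r$. On the exceptional event use $\|r\|\le2\|x\|+\|W\delta\|$. □

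The proof also shows the following. In any regression of this form, a short-memory sequence that is uncorrelated with the stationary regressors has a projection of norm $O_*(1)$.

If $s$ is short-memory and supported on $N$ dates, Lemma 3 gives

$$s'\hat x=s'x-N\,E(s_tw_t)'\delta+O_*(1).\tag{7}$$

Let superscripts $f$ and $e$ denote the parts of a sequence driven by $f$ and by $e_i$. Stacking the series in $T\times n$ matrices,

$$\hat X=X^f+X^e-U+R,\qquad U_i=W_i^f\delta_i+\ell_i,\qquad R_i=-W_i^e\delta_i-r_i.\tag{8}$$

On any $N$ consecutive rows,

$$X^e=O_*(\sqrt n+\sqrt N),\qquad R=O_*\big(T^{-1/4}(\sqrt n+\sqrt N)\big).\tag{9}$$

To see this, note that $X^e$ is a sum of standard Gaussian matrices times diagonal matrices with geometrically decreasing norms. So is the matrix formed from any one coordinate of the $w_{it}^e$, padded with zeros where needed. Thus (F3) handles $X^e$ and the columns $W_i^e\delta_i$ with $\|\delta_i\|\le T^{-1/4}$. Bound the other columns and the $r_i$ in Frobenius norm, using $1\{\|\delta_i\|>T^{-1/4}\}=O_*(1/T)$.

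Put $\tau=T_0/T$ and $\kappa=\tau n^{-1}\sum_i\lambda_i^2\sigma_i^2$. Then $\kappa\ge c^3/2$.

**Lemma 4.** *For weights B, and for weights A if $P\ge cT$, we have $\omega_i=\omega_i^0+O_*(P^{-1/2})$ with $\omega_i^0=O_*(1)$. Moreover,*
$$\omega_i^0=(\text{a function of }f_s,e_{is},\ s\le T_0)-\frac{\tau\lambda_i}{\sqrt P}\sum_{s>T_0}\varepsilon_{i,s-h}x_{is}.$$

*Proof.* Since $Q\iota=\iota$, we have $\iota'\delta=T^{-1}\sum_{s=1}^T\varepsilon_{s-h}x_s$.

For weights A, $E(f_{t-h}w_t)=\lambda\iota$. So (7) gives the claim with
$$\sqrt P\,\omega^0=\sum_{s\le T_0}f_{s-h}x_s-\tau\lambda\sum_{s=1}^T\varepsilon_{s-h}x_s=O_*(\sqrt T).$$

For weights B, let $\Pi^\dagger$ project on the other regressors over the training dates. Then $\hat\varepsilon=(I-\Pi^\dagger)L^h\varepsilon$. By the remark after Lemma 3, $\Pi^\dagger L^h\varepsilon$, $\Pi^\dagger x$ and $\hat x-x$ are all $O_*(1)$. Hence $\sum_{s\le T_0}\hat\varepsilon_s\hat x_s=\sum_{s\le T_0}\varepsilon_{s-h}\hat x_s+O_*(1)$. By (7), this equals
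$$(1-\tau)\sum_{s\le T_0}\varepsilon_{s-h}x_s-\tau\sum_{s>T_0}\varepsilon_{s-h}x_s+O_*(1).$$
Both main terms are $O_*(\sqrt P)$, because $1-\tau=P/T$. Also $\hat\lambda=\lambda+O_*(T^{-1/2})$ by (7), and the claim follows.

If $h=1$, using $\hat x_{s-1}$ in place of $\varepsilon_{s-1}$ changes the sum by $\sum_s(\hat x_{s-1}-x_{s-1})\varepsilon_s+O_*(1)$. This is $O_*(1)$ by (7), since $E\varepsilon_{t+1}w_t=0$. □

*Proof of Theorem 2(ii).* Here $P=O(n)$. Consider the rows $T_0+h\le t\le T-h$ of $D=(\sqrt P/n)\hat X\omega$, and substitute (8).

- The terms $X^f$ and $W_i^f\delta_i$ contribute a time-invariant filter of $f_t,f_{t-1},\dots$. Its coefficient at lag $k$ is random and bounded by $\theta^kO_*(\sqrt P)$.
- The $\ell_i$ contribute a vector whose first difference is $O_*(1)$.
- By (9), the terms $R\omega$ and $X^e(\omega-\omega^0)$ contribute a vector that is $O_*(P^{1/4})$.

What remains is $(\sqrt P/n)\sum_i\omega_i^0x_{it}^e$. For $T_0<t\le T-h$, Lemma 4 and Gaussian integration by parts give
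$$\sqrt P\,E[\omega_i^0e_{it}|f]=-\tau\lambda_i^2\sigma_i\big[\psi_i(L)f_{t+h}+\psi_i(L^{-1})f_{t-h}\big].$$
Recall that $x_{it}^e=\sigma_i\psi_i(L)e_{it}$ and $\psi_i(0)=1$. The conditional mean of the remaining term is therefore $-\kappa f_{t+h}$ plus a fixed combination of $f_{t+h-1},\dots,f_{t-2h+1}$ with bounded coefficients.

Let $\zeta_t$ be the deviation from this conditional mean. The summands are independent given $f$, so $E[\zeta_t|f]=0$ and $E\zeta_t^2\le CP/n$.

Take differences and truncate the filters at lag $k_P$. The truncation error is negligible because $\theta^{k_P}$ is smaller than every power of $1/P$. For $t>T_0+2h$,
$$-\kappa^{-1}\Delta D_{t-h}+\sum_{k=1}^{k_P}c_ky_{t-k}=y_t-\kappa^{-1}\Delta\zeta_{t-h}+\varrho_t,$$
where $(c_k)=O_*(\sqrt P)$ and $E\sum_t\varrho_t^2=o(P)$. The left side is a linear function of $\xi_t$. Multiplied by $\beta\in[0,1]$, it has expected mean squared error at most
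$$(1-\beta)^2+\beta^2CP/n+o(1).$$

Choose $\beta=1/(1+CP/n)$, which gives $1/(1+n/(CP))+o(1)$. Since $D_t=O_*(\sqrt P)$, the last two terms of (F4) have expectation $O(\log^4P)=o(P)$. The first $2h$ dates are negligible. □

### A.3 Proof of Theorem 3

Now $h=1$, so $x_i=\varepsilon_i$ and $X^f=f\lambda'$. Subscripts $tr$ and $ev$ select the training and evaluation dates. For integers $k$, let $F_k=T^{-1/2}(f_{t+k})_{t=1}^T$. Put $\bar\sigma^2=n^{-1}\sum_i\sigma_i^2$. Lemma 3, (9), (F3) and $n/T\to\infty$ give

$$\begin{gathered}\|U\|_F=O_p(\sqrt n),\qquad R=o_p(\sqrt n),\qquad X^eX^{e\prime}/n=\bar\sigma^2I+o_p(1),\\ X^e\lambda=o_p(n),\qquad U'F_k=o_p(\sqrt n)\quad(k\ge0\text{ fixed}).\end{gathered}\tag{10}$$

The last relation also holds on the training or evaluation dates alone. On each of these sets, distinct $F_k$ are asymptotically orthogonal.

Divide the dates into consecutive blocks of length between $\sqrt T$ and $2\sqrt T$. Let $\Xi$ be the projection that averages within blocks. Then $\|\Delta\Xi\|\le2T^{-1/4}$. Also $\Xi F_k=o_p(1)$, even if $F_k$ is set to zero outside a given interval.

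**Lemma 5.** *The matrix $H=X^eU'/n$ satisfies*
$$H=\sum_{j,k\ge1}\chi_{kj}(F_k+F_{-k})F_{-j}'+\Xi H_0+o_p(1),$$
*where $H_0=O_p(1)$ and the $\chi_{kj}$ are nonrandom, with $|\chi_{kj}|\le C\theta^{k+j}$ and $\tau\chi_{k1}=\kappa1\{k=1\}$.*

*Proof.* The series are independent given $f$, so $E\|H-E[H|f]\|_F^2\le CT/n\to0$. It suffices to compute the conditional mean.

Write $w_{it}=\sum_{k\ge1}a_{ik}\varepsilon_{i,t-k}$. Then $a_{i1}=\iota$, $\iota'a_{ik}=0$ for $k\ge2$, and $\|a_{ik}\|\le C\theta^k$. Integration by parts gives
$$E[e_{it}\delta_i|f]=\frac{\lambda_i\sigma_i}{T}\,Q_i^{-1}\sum_{k\ge1}a_{ik}\big(f_{t-k}+f_{t+k}1\{t+k\le T\}\big).$$
Also $W_i^f=\lambda_i\sqrt T\sum_jF_{-j}a_{ij}'$. The terms $W_i^f\delta_i$ thus produce the double sum, with
$$\chi_{kj}=\frac1n\sum_i\lambda_i^2\sigma_i^2\,a_{ik}'Q_i^{-1}a_{ij}.$$
Dropping the indicator costs $O_p(T^{-1/2})$. The value of $\chi_{k1}$ follows from $Q_i\iota=\iota$.

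The terms $\ell_i$ produce $H_0=n^{-1}\sum_i\sigma_iE[e_i\ell_i'|f]$. For any random vector $v$, Bessel's inequality gives $\|E[e_iv'|f]\|_F^2\le E[\|v\|^2|f]$. Hence $H_0=O_p(1)$.

Let $\ell_i^*=E[\ell_i|\Xi\varepsilon_i]$. The vector $(I-\Xi)e_i$ is independent of $(f,\ell_i^*)$. By the same inequality, $(I-\Xi)H_0=o_p(1)$ follows once we show that $E\|\ell_i-\ell_i^*\|^2\to0$ uniformly in $i$.

Drop $i$. If $d=0$, then $\ell=\ell^*$. If $d=1$, then $\ell=\bar\varepsilon\mathbf 1+\tilde z\,\tilde z'\varepsilon/\|\tilde z\|^2$, where $\tilde z=\mu\tilde t+\tilde Z$ and tildes denote demeaning. Since $\|\tilde z\|\ge\|Z^\perp\|$ and $|\mu|\|\tilde t\|\le\|\tilde z\|+\|Z\|$,
$$(T+|\mu|T^{3/2})/\|\tilde z\|=O_*(1).$$

Let $S_t=\varepsilon_1+\dots+\varepsilon_t$. By the Beveridge–Nelson decomposition (Phillips and Solo, 1992), $Z_t-S_{t-1}/\phi(1)$ is a term constant in $t$ plus a short-memory filter of $\varepsilon_{t-1},\varepsilon_{t-2},\dots$. Therefore
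$$\phi(1)\tilde Z'\varepsilon=\tfrac12(S_T^2-T)-S_T\,T^{-1}\sum_tS_{t-1}+O_*(\sqrt T).$$

Redraw $\varepsilon$ conditionally on $\Xi\varepsilon$. This leaves $S_T$ unchanged and changes each $S_t$ by $O_*(T^{1/4})$. So $\tilde z$ and $\tilde Z'\varepsilon$ change by $O_*(T^{3/4})$, while $\tilde t'\varepsilon$ changes by $O_*(T)$. The unit vector $\tilde z/\|\tilde z\|$ and the scalar $\tilde z'\varepsilon/\|\tilde z\|=O_*(1)$ then both change by $O_*(T^{-1/4})$. The same holds for $\ell$, and Jensen's inequality gives $E\|\ell-\ell^*\|^2=O(T^{-1/2})$. □

Let $M_f$ and $M_\lambda$ be the projections orthogonal to $f_{tr}$ and to $\lambda$. Let $X^\circ$ be $\hat X_{tr}$ with its leading singular component removed. Define
$$K=X^\circ X^{\circ\prime}/n-\bar\sigma^2I,\qquad b_k=F_{k,tr}/\sqrt\tau,\qquad c_k(g)=-\sum_{j\ge1}\chi_{kj}F_{-j,tr}'M_fg.$$
With probability approaching one, $|c_k(g)|\le C\theta^k\|g\|$ for all $k$ and $g$.

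**Lemma 6.** *The matrix $K$ is within $o_p(1)$ of a matrix with Frobenius norm $O_p(1)$. For fixed $k,l\ge1$, uniformly over unit vectors $g$,*

$$b_k'Kg=\sqrt\tau\,c_k(g)+o_p(1),\quad b_k'Kb_l=o_p(1),\quad b_k'Kb_{-1}=-\kappa1\{k=1\}+o_p(1),\tag{11}$$

$$\frac{\hat X_{ev}X^{\circ\prime}g}n=\sum_{k\ge1}c_k(g)(F_k+F_{-k})_{ev}+\frac{(f\lambda'-U)_{ev}X^{\circ\prime}g}n-(\Xi H_0)_{ev,tr}M_fg+o_p(1).\tag{12}$$

*Proof.* The matrix $f_{tr}\lambda'$ has norm of exact order $\sqrt{nT}$, and $\hat X_{tr}-f_{tr}\lambda'=O_p(\sqrt n)$. By Wedin's (1972) theorem, the leading singular vectors of $\hat X_{tr}$ make angles $O_p(T^{-1/2})$ with $f_{tr}$ and $\lambda$. Projecting them out on both sides and using (10) gives
$$X^\circ=M_f(X^e_{tr}-U_{tr}M_\lambda)+o_p(\sqrt n).$$
It follows that
$$K=-\bar\sigma^2(I-M_f)+M_f\big(UM_\lambda U'/n-H-H'\big)_{tr,tr}M_f+o_p(1).$$
The first claim now follows from $\|U\|_F=O_p(\sqrt n)$ and $\|H\|_F\le\|X^e\|\|U\|_F/n$.

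For $k\ge1$ we have $M_fb_k=b_k+o_p(1)$ and $U_{tr}'b_k=o_p(\sqrt n)$. Thus $b_k'K=-b_k'H_{tr,tr}M_f+o_p(1)$, and Lemma 5 gives (11). Similarly, $X_{ev}^eX^{\circ\prime}/n=-H_{ev,tr}M_f+o_p(1)$. With (8) and Lemma 5, this gives (12). □

*Proof of Theorem 3(i).* I construct a combination of principal components that contains the first lead of $f$ and almost none of the others.

Fix $M$ and work on the event $\|K\|\le M$, whose limiting probability is arbitrarily close to one for large $M$. Fix $\eta>0$ and an integer $\bar k$, and put $B=(b_1,\dots,b_{\bar k})$ and $\kappa_1=\kappa^2/(2M)$.

Let $\Pi_\eta$ project on the eigenvectors of $K$ with eigenvalue at least $\eta$. By Lemma 6, its rank is $O_p(1)$. Since $r_T\to\infty$, the range of $X^{\circ\prime}\Pi_\eta$ lies in the span of $V$ with probability approaching one.

For $|x|\le M$,
$$x1\{x\ge\eta\}\ge\frac x2+\frac{x^2}{2M}-\eta.$$
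By (11), $B'KB=o_p(1)$ and
$$B'K^2B\succeq\frac{(B'Kb_{-1})(B'Kb_{-1})'}{\|b_{-1}\|^2}=\kappa^2\iota\iota'+o_p(1).$$
So, with probability approaching one, the positive semidefinite matrix $\Gamma=B'K\Pi_\eta B$ satisfies $\Gamma+2\eta I\succeq\kappa_1\iota\iota'$.

Let $v=(\Gamma+2\eta I)^{-1}\iota$. Its first entry obeys
$$v_1=v'(\Gamma+2\eta I)v\ge\max\{\kappa_1v_1^2,\ 2\eta\|v\|^2\}.$$
Hence $v_1\le1/\kappa_1$ and $\|v\|^2\le1/(2\eta\kappa_1)$.

Set $g=\Pi_\eta Bv$. Then $B'Kg=\Gamma v=\iota-2\eta v$. By (11) and $\|B\|\xrightarrow{p}1$,

$$\big\|\sqrt\tau\,(c_k(g))_{k\le\bar k}-\iota\big\|\le\sqrt{2\eta/\kappa_1}+o_p(1),\qquad\|g\|\le(2\eta\kappa_1)^{-1/2}+o_p(1).\tag{13}$$

The score $A_t=\sqrt{T_0}\,\hat x_t'X^{\circ\prime}g/n$ is a linear function of $D_t$ with coefficient norm $O_p(\sqrt T)$. Apply (12) and take first differences. The terms involving $\ell_i$ and $\Xi$ become negligible. The terms involving $F_{-k}$, $f\lambda'$ and $W_i^f\delta_i$ are filters of current and past $f$, with coefficients bounded by $\theta^kO_p(\sqrt T)$. They can be cancelled, up to negligible error, by the lags of $y$ in $\xi_t$.

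There is thus a vector $b=O_p(\sqrt T)$ such that, for $t>T_0+2$,
$$b'\xi_t=\sqrt\tau\,c_1(g)\,y_t+\sqrt\tau\sum_{k\ge2}c_k(g)\,\Delta f_{t-1+k}+\varrho_t,\qquad\sum_t\varrho_t^2=o_p(T).$$
Use (13) and asymptotic orthogonality for $k\le\bar k$, and the geometric bound on $c_k(g)$ for $k>\bar k$. The root mean squared error of $b'\xi_t$ is then at most
$$C\sqrt{\eta/\kappa_1}+C\theta^{\bar k}(\eta\kappa_1)^{-1/2}+o_p(1).$$

Given $M$, this is arbitrarily small if we choose first $\eta$ and then $\bar k$. The last two terms of (F4) are $O_p((r_T+k_P)\log^2T)=o_p(P)$. Hence $\mathrm{MSE}\xrightarrow{p}0$. □

*Proof of Theorem 3(ii).* The vector of forecasts, divided by $\sqrt{T_0}$, is
$$n^{-1}\hat X_{ev}\hat X_{tr}'(\hat X_{tr}\hat X_{tr}'/n+\rho I)^{-1}b_1,$$
where the last evaluation row is omitted. The leading singular component contributes $o_p(1)$. Indeed, its singular value has the same order as $\|\hat X_{ev}\|$, and its left singular vector is asymptotically orthogonal to $b_1$. The remainder is (12) with $g=(K+sI)^{-1}b_1$ and $s=\bar\sigma^2+\rho$.

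Since $x/(x+s)=x/s-x^2/[s(x+s)]$ and $K+sI\succeq\rho I$, (11) gives
$$\sqrt\tau\,c_1(g)=b_1'K(K+sI)^{-1}b_1+o_p(1)\le-\frac{\kappa^2}{s(s+\|K\|)}+o_p(1).$$

Take the inner product of the forecast errors with the residual of $F_{1,ev}$ on $f_{ev}$. This removes the term in $f\lambda'$ exactly. All other terms of (12), except $c_1(g)F_1$, are asymptotically orthogonal to that residual. By the Cauchy–Schwarz inequality,
$$\mathrm{MSE}\ge\Big(1+\frac{\kappa^2}{s(s+\|K\|)}\Big)^2-o_p(1).$$
The first claim follows because $\|K\|=O_p(1)$.

With the true components, let $g=(X_{tr}X_{tr}'/n+\rho I)^{-1}b_1$ and $\omega=X_{tr}'g$. Then $g=O_p(1)$ and $\|\omega\|^2\le n\,g'b_1=O_p(n)$. Since $\omega=\lambda f_{tr}'g+X_{tr}^{e\prime}g$, we obtain $f_{tr}'g=O_p(1)$. By (10),
$$X^e_{tr}\omega/n=\bar\sigma^2g+o_p(1),\qquad X^e_{ev}\omega/n=o_p(1).$$

The equation $X_{tr}\omega/n+\rho g=b_1$ becomes $f_{tr}(\lambda'\omega/n)=b_1-sg+o_p(1)$. Its inner product with $f_{tr}/\|f_{tr}\|$ shows that $\lambda'\omega/n=o_p(T^{-1/2})$. Thus $X_{ev}\omega/n=o_p(1)$. The forecasts have vanishing mean square, so $\mathrm{MSE}\xrightarrow{p}1$. □
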